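# How Many Filters Does a Two-Layer Soft-Thresholding CNN Need? Sharp Bounds for Exact and Approximate Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer ReLU network trained with weight decay on $I$ pixels has an optimum with at most $I+1$ filters. The same bound has been claimed for soft-thresholding. We show that it fails and determine the correct worst-case bound, allowing any width and counting repeated filters once. For each fixed filter size $m\times m$ with $m\ge2$, exact optimality requires $\Theta(I^{m^2})$ distinct filters, for every positive threshold and weight decay. In the worst case over the weight decay as well, relative error $\varepsilon$ requires $\Theta(\min\{I\log(1/\varepsilon),I^{m^2}\})$ distinct filters. Below saturation, this number is $(\frac12+o(1))\,I\log_2(1/\varepsilon)$ as $\varepsilon\to0$. The claimed bound fails even when strong duality holds: one $28\times28$ image has zero duality gap and an essentially unique optimum with 362,880 different $3\times3$ filters.

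## I. Introduction

Convex reformulations of neural networks rely on small optimal solutions. For ReLU, homogeneity turns weight decay into an $\ell_1$ penalty [2]. Carathéodory's theorem then gives an optimum with about one neuron per sample [3]. This leads to exact convex programs for fully connected networks [4] and convolutional denoisers [5].

Xiong et al. [1] proposed the same theory for the two-layer convolutional neural network with soft-thresholding (ST-CNN). Their Theorem 1 implies that $I+1$ filters attain the optimum on an image with $I$ pixels. Its proof moves a positive scalar through the activation [1, Theorem 2], which is invalid for a fixed positive threshold. One might hope to repair the conclusion by using several copies of each of $O(I)$ filters. We show that this is impossible and find how many different filters are needed.

Known representer theorems for non-homogeneous activations use variation norms [6], [7], which differ from weight decay. For ReLU, the support of an optimum can also be bounded by counting cells of a hyperplane arrangement [8], [9], although a much smaller optimum always exists. We adapt that argument in Theorem 3 and show that its order is attained for soft-thresholding.

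The obstruction is that the number of copies of a filter is an integer. The closest earlier results therefore concern integer cones. Eisenbrand and Shmonin [10] bound the support of integer solutions by a pigeonhole argument. Kuhlmann, Oertel and Weismantel [11] prove approximation errors that decay exponentially in the support size, with matrix-dependent factors and nearly matching examples for one equation. Our Theorem 5 combines this pigeonhole idea with partial coloring [12], which is a known route to sparsification [13]. Our lower bounds use narrow ridge functions, as do the hardness reductions in [14], but place them in filter space. To our knowledge, no superlinear lower bound on distinct filters has been published for this model.

First, we give an example with zero duality gap. Second, we find the order of the number of filters needed at the exact optimum. Third, we find the number needed near the optimum, including its leading constant.

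Section II collects the tools, and Section III states and derives the main theorem. Section IV gives concrete examples, and Section V concludes. The two longer constructions are in the Appendix.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $\log=\log_2$. Soft-thresholding at level $\lambda>0$ is
$$\tau_\lambda(t)=\operatorname{sign}(t)\,(|t|-\lambda)_+,$$
applied entrywise. Filters have size $m\times m$, and $d=m^2\ge4$.

An image with $I$ pixels has a patch matrix $\mathbf Y\in\mathbb R^{I\times d}$, formed with stride one and zero padding. Its rows $\mathbf y_i^\top$ include every $m\times m$ window inside the image. All our examples are actual images, and all their overlapping patches enter the loss.

### B. Basic Lemmas and Definitions

*Lemma 1* (Faces of an arrangement [15, Ch. 6]): For fixed $d$, an arrangement of $n$ affine hyperplanes partitions $\mathbb R^d$ into $O(n^d)$ relatively open convex faces.

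*Lemma 2* (Volume of a zonotope [16]): For $\mathbf M\in\mathbb R^{r\times s}$ with $r\le s$, the volume of $\mathbf M[0,1]^s$ is the sum of the absolute values of the $r\times r$ minors of $\mathbf M$.

*Lemma 3* (Binary expansion): If $N$ terms from $\{1,2,4,\dots\}$ sum to $2^N-1$, then they are distinct.

Proof: Merge equal pairs until none remain. The result is the binary expansion of $2^N-1$, which has $N$ terms. So no merge occurred. ∎

*Definition 1* (Activation pattern): The pattern of a filter $\mathbf u$ is $\operatorname{sign}\tau_\lambda(\mathbf Y\mathbf u)\in\{-1,0,1\}^I$. We count only nonzero patterns and identify a pattern with its negative.

## III. Model and Theory

### A. Model

A network is a finite list $\theta=((\mathbf u_k,v_k))_k$ in $\mathbb R^d\times\mathbb R$, of any length. Its output and energy are
$$\mathbf f(\theta)=\sum_kv_k\tau_\lambda(\mathbf Y\mathbf u_k),\qquad R(\theta)=\sum_k\big(\|\mathbf u_k\|^2+v_k^2\big).$$
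For a label $\mathbf x\in\mathbb R^I$ and $\beta>0$, the primal ST-CNN of [1] is
$$p^*=\min_\theta J(\theta),\qquad J(\theta)=\|\mathbf f(\theta)-\mathbf x\|^2+\beta R(\theta).\tag{1}$$

The minimum is attained. Indeed, neurons with zero output can be deleted, and all others have $\|\mathbf u_k\|>\lambda/\max_i\|\mathbf y_i\|$. So it suffices to consider bounded widths and bounded weights.

Multiplying $(\mathbf Y,\mathbf x,\lambda)$ by $c>0$ and $\beta$ by $c^2$ multiplies $J$ by $c^2$. We therefore take $\lambda=1$ in all proofs and write $\tau=\tau_1$. Since $\tau$ is odd, we may also replace any neuron by $(-\mathbf u_k,-v_k)$.

Let $F(\theta)$ be the number of distinct filters of $\theta$ and $P(\theta)\le F(\theta)$ its number of patterns. Call $\theta$ *$\varepsilon$-optimal* if $J(\theta)\le(1+\varepsilon)p^*$. Define
$$\kappa_\beta(I,\varepsilon)=\max_{\text{image},\,\mathbf x}\ \min\{F(\theta):\theta\text{ is }\varepsilon\text{-optimal}\},\qquad \kappa(I,\varepsilon)=\sup_{\beta>0}\kappa_\beta(I,\varepsilon),$$
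where the image has at most $I$ pixels.

The Lagrange dual of (1), with a rescaled multiplier, is
$$\max_{\mathbf z}\ \Gamma(\mathbf z):=2\beta\mathbf z^\top\mathbf x-\beta^2\|\mathbf z\|^2\quad\text{s.t.}\quad|\varphi(\mathbf u)|\le\|\mathbf u\|\ \text{ for all }\mathbf u,\tag{2}$$
where $\varphi(\mathbf u)=\mathbf z^\top\tau(\mathbf Y\mathbf u)$. If $\mathbf x=\mathbf f(\theta^\circ)+\beta\mathbf z$ for some network $\theta^\circ$, expanding the square gives
$$J(\theta)=\Gamma(\mathbf z)+\|\mathbf f(\theta)-\mathbf f(\theta^\circ)\|^2+\beta\sum_k\Big[(v_k-\varphi(\mathbf u_k))^2+\|\mathbf u_k\|^2-\varphi(\mathbf u_k)^2\Big].\tag{3}$$
We call the bracket the *slack* of neuron $k$.

### B. Theoretical Analysis

*Theorem 1* (Main theorem): Fix $m\ge2$ and $\lambda>0$, and let $I$ be sufficiently large in terms of $m$. The following hold, with constants depending only on $m$.

**(a)** For every $\beta>0$,
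$$\kappa_\beta(I,0)=\Theta\big(I^{m^2}\big).$$

**(b)** For every $0<\varepsilon\le\frac12$,
$$\kappa(I,\varepsilon)=\Theta\big(\min\{I\log(1/\varepsilon),\ I^{m^2}\}\big).$$

**(c)** If $\varepsilon\to0$ and $\log(1/\varepsilon)=o(I^{m^2-1})$, then
$$\kappa(I,\varepsilon)=\big(\tfrac12+o(1)\big)\,I\log_2(1/\varepsilon).$$

All the lower bounds also hold for the number of activation patterns.

*Remark:* No method that outputs $o(I^{m^2})$ different filters, each repeated any number of times, solves (1) exactly on all images. In particular, this rules out the construction of an optimum from at most $2I$ vectors in [1]. Part (a) also exceeds the $O(I^{m^2-1})$ bound on the total number of regions stated in the appendix of [1].

The derivation has five parts.

1) Theorem 2: large optima with zero duality gap;
2) Theorem 3: the upper bound for exact optima;
3) Theorem 4: the matching lower bound, for every $\beta$;
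4) Theorem 5: the upper bound for approximate optima;
5) Theorem 6: the matching lower bound.

*Theorem 2*: Let $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^d$ be nonzero. Suppose that exactly $2N$ distinct vectors of the form $\sum_j\pm\mathbf a_j$ have the largest norm. Then for all $\lambda,\beta>0$, every image shape containing $2n+1$ disjoint windows admits an image and a label such that:

- problems (1) and (2) have the same value;
- the minimizer is unique up to order, signs and zero neurons;
- this minimizer has $N$ filters, all with different patterns.

Proof: Scale the $\mathbf a_j$ so that the largest norm is 1, and let $W$ be the set of signed sums of norm 1. Then
$$\sum_j|\mathbf a_j^\top\mathbf u|\le\|\mathbf u\|,\tag{4}$$
with equality for $\mathbf u\ne0$ exactly when $\mathbf u/\|\mathbf u\|\in W$.

Take one $\mathbf w$ from each opposite pair in $W$. The rational functions $\mathbf c\mapsto(\mathbf c^\top\mathbf w)^{-2}$ have poles on different hyperplanes, so they are linearly independent. Each nontrivial rational combination vanishes only on a null set. We can therefore choose $\mathbf c$ at which their values are defined and linearly independent over $\mathbb Q$.

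Put $W_+=\{\mathbf w\in W:\mathbf c^\top\mathbf w>0\}$ and $\mathbf u_{\mathbf w}=\mathbf w/(\mathbf c^\top\mathbf w)$. Scale $\mathbf c$ up until $|\mathbf a_j^\top\mathbf u_{\mathbf w}|\le2$ for all $j$ and $\mathbf w\in W_+$.

Place $\mathbf c$ and the $2n$ vectors $\mathbf c\pm\mathbf a_j$ in disjoint windows. Choose $\mathbf z$, supported on these windows, so that
$$\varphi(\mathbf u)=\sum_j\Delta(\mathbf c^\top\mathbf u,|\mathbf a_j^\top\mathbf u|),\qquad\Delta(t,h)=\tau(t+h)+\tau(t-h)-2\tau(t).$$
Since $\Delta(t,h)=\int_0^h(\tau'(t+s)-\tau'(t-s))\,ds$, we have $|\Delta(t,h)|\le h$. For $h>0$, the equality $\Delta(t,h)=h$ holds exactly when $t=1$ and $h\le2$. By (4), $\mathbf z$ is dual feasible, and $\varphi(\mathbf u)=\|\mathbf u\|>0$ exactly at the points $\mathbf u_{\mathbf w}$.

Let $\theta^\circ$ consist of the neurons $(\mathbf u_{\mathbf w},\|\mathbf u_{\mathbf w}\|)$ for $\mathbf w\in W_+$, and set $\mathbf x=\mathbf f(\theta^\circ)+\beta\mathbf z$. By (3), $p^*=J(\theta^\circ)=\Gamma(\mathbf z)$. Moreover, every minimizer has output $\mathbf f(\theta^\circ)$ and only neurons of zero slack. Up to signs and zero neurons, it thus consists of $n_{\mathbf w}\ge0$ copies of each neuron of $\theta^\circ$. Multiplying its output by $\mathbf z^\top$ gives
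$$\sum_{\mathbf w\in W_+}(n_{\mathbf w}-1)(\mathbf c^\top\mathbf w)^{-2}=0,$$
so every $n_{\mathbf w}=1$.

Finally, write $\mathbf w=\sum_j\sigma_j\mathbf a_j$. From $\|\mathbf w-2\sigma_j\mathbf a_j\|\le1$ we get $\sigma_j\mathbf a_j^\top\mathbf w>0$. Hence $\mathbf u_{\mathbf w}$ has positive response on $\mathbf c+\sigma_j\mathbf a_j$ and zero response on $\mathbf c-\sigma_j\mathbf a_j$. Its pattern therefore determines $\mathbf w$. ∎

Next, we determine how large an exact optimum can be forced to be.

*Theorem 3*: For fixed $d$, every instance of (1) has a minimizer with $F(\theta)=O(I^d)$.

Proof: Take a minimizer $\theta$ and put $\mathbf z=(\mathbf x-\mathbf f(\theta))/\beta$. Consider a face of the arrangement $\{\mathbf y_i^\top\mathbf u=\pm1\}$ that contains filters of $\theta$. On this face, $\tau(\mathbf Y\mathbf u)$ is affine.

Let $\mathbf u_0$ be the point of least norm in the affine hull of the face, and let $\mathbf g$ be the gradient of $\varphi$ along the face. Stationarity of $J$ along the face gives $\mathbf u_k=\mathbf u_0+v_k\mathbf g$ for each neuron in it.

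Let $[a,b]$ be the smallest interval containing these $v_k$. For $v\in[a,b]$, the filter $\mathbf u_0+v\mathbf g$ stays in the face. The output and energy of the neuron $(\mathbf u_0+v\mathbf g,v)$ are polynomials in $v$ of degree at most two. So we may move the $v_k$ within $[a,b]$, together with their filters, as long as $\sum v_k$ and $\sum v_k^2$ are preserved.

Among these choices, maximize $\sum v_k^3$. Three distinct values in $(a,b)$ cannot occur. If they did, the first three power sums would have a nonsingular Vandermonde Jacobian, and the third could be increased with the other two fixed. Thus at most four distinct filters remain in the face. Treat each face in this way and apply Lemma 1. ∎

*Theorem 4*: For all $\lambda,\beta>0$ and $n\ge d$, there are an image with $d(3n+1)$ pixels and a label such that every minimizer has $P(\theta)\ge\binom nd$.

Appendix B proves Theorem 4. We now allow a relative error $\varepsilon$. The next argument uses no property of $\tau$.

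*Theorem 5*: For every network $\theta$ and $0<\varepsilon\le\frac12$, there is a network $\theta'$ with $\mathbf f(\theta')=\mathbf f(\theta)$, $R(\theta')\le(1+\varepsilon)R(\theta)$, and
$$F(\theta')\le I\Big(\tfrac12\log(1/\varepsilon)+O\big(\log\log(4/\varepsilon)\big)\Big).$$
The implied constant is absolute.

Proof: Put $\delta(\xi)=4(e\xi)^42^{-\xi}$. For $\xi\ge12$, this function decreases and satisfies $\delta(\xi+1)^2\le\delta(\xi)^2/2$. Let $\xi_0$ be the least $\xi\ge12$ with $\delta(\xi)^2\le\varepsilon/4$. Then $\xi_0=\frac12\log(1/\varepsilon)+O(\log\log(4/\varepsilon))$.

We keep the network as $s$ groups, where group $j$ has $n_j$ copies of $(\mathbf u_j,v_j)$. Initially every $n_j=1$. Suppose $\xi:=s/I\ge\xi_0$, and write $\delta=\delta(\xi)<1$. We will remove more than $I$ groups, keeping the output and multiplying the energy by at most $1+\delta^2$. We repeatedly use
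$$\sum_{j\le I}\binom sj\le(e\xi)^I.$$

Let $\mathbf g_j=n_jv_j\tau(\mathbf Y\mathbf u_j)$, and let $r\le I$ be the rank of these vectors. If $r=0$, the empty network proves the theorem. Otherwise choose a set $\mathcal B$ of $r$ indices whose vectors span a parallelepiped of largest volume. Let $\mathbf M\in\mathbb R^{r\times s}$ list the coordinates of all $\mathbf g_j$ in this basis. Its $r\times r$ minors have absolute value at most 1. By Lemma 2, $\mathbf M[0,1]^s$ has volume at most $(e\xi)^I$.

Consider the index sets $A$ disjoint from $\mathcal B$ with $|A|=\lfloor(s-r)/2\rfloor$. Their number is at least $2^{s-I}/s\ge2^{s-I}(e\xi)^{-I}$. Each cube $\mathbf M\mathbf 1_A+[0,\delta]^r$ lies in $\mathbf M[0,1]^s$ and has volume at least $\delta^I$. Hence some point lies in at least
$$\Big(\frac{2^{\xi-1}\delta}{(e\xi)^2}\Big)^I=2^I(e\xi)^{2I}$$
of these cubes.

Fix one corresponding set $A$. At most $(e\xi)^{2I}$ sets $A'$ of the same size have $|A\setminus A'|\le I$. So there is an $A'$ whose cube meets that of $A$, with $|A\setminus A'|=|A'\setminus A|>I$. For $\sigma=\mathbf 1_A-\mathbf 1_{A'}$, this gives
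$$\sum_{j\notin\mathcal B}\sigma_j\mathbf g_j+\sum_{j\in\mathcal B}\gamma_j\mathbf g_j=0,\qquad|\gamma_j|\le\delta.$$

Replace $n_j$ by $(1+\sigma_j)n_j$ outside $\mathcal B$, and $v_j$ by $(1+\gamma_j)v_j$ inside $\mathcal B$. The output is unchanged. The energy changes by a linear function of $(\sigma,\gamma)$ plus $\sum_{j\in\mathcal B}\gamma_j^2n_jv_j^2\le\delta^2R$. Negate $(\sigma,\gamma)$ if necessary to make the linear part nonpositive. With either sign, more than $I$ groups disappear.

Repeat until $s<\xi_0I$. Each step lowers $\xi$ by more than 1, so the values $\delta^2$ sum to at most $2\delta(\xi_0)^2\le\varepsilon/2$. The energy grows by a factor of at most $e^{\varepsilon/2}\le1+\varepsilon$. ∎

To match the constant $\frac12$, almost every pixel must force its own set of filters. The next construction achieves this.

*Theorem 6*: Let $B,L,D$ be positive integers, and put
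$$N=LD,\qquad\varepsilon_0=\frac{4^{-D}}{2000\,d^2N^4}.$$
There are an image with at most $B\big(L+C_m(\sqrt L+N^{1/d})\big)$ pixels, a label, and $\beta>0$ such that:

- every $\varepsilon_0$-optimal network has $P(\theta)\ge B(N-\frac12)$;
- every $\frac12$-optimal network has $P(\theta)\ge B$.

Here $C_m$ depends only on $m$.

Appendix C proves Theorem 6. We can now derive the main theorem.

Proof of Theorem 1: Theorems 3 and 5 give all the upper bounds, and Theorem 4 completes (a).

For (c), write $\Lambda=\log(1/\varepsilon)$ and take
$$D=\lfloor\Lambda/2-5\log\Lambda\rfloor,\qquad L=\Big\lceil\min\big\{\Lambda,\ (I\Lambda^{1/(d-1)})^{1/2}\big\}\Big\rceil.$$
The assumptions give $L\to\infty$, $L=o(I)$ and $\Lambda=o(L^{d-1})$. Thus $\sqrt L+N^{1/d}=o(L)$, and we can choose $B=(1-o(1))I/L$ in Theorem 6. Eventually $N\le\Lambda^2$, so $\varepsilon_0\ge\varepsilon\Lambda^2/(2000d^2)\ge\varepsilon$. Every $\varepsilon$-optimal network then has at least
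$$B(N-\tfrac12)=(\tfrac12-o(1))I\Lambda$$
patterns.

This holds along every sequence allowed in (c). Hence there are constants $\Lambda_0,c_0>0$ such that $I\Lambda/4$ is a lower bound whenever $\Lambda_0\le\Lambda\le c_0I^{d-1}$. For larger $\Lambda$, monotonicity in $\varepsilon$ gives $c_0I^d/4$. For $1\le\Lambda<\Lambda_0$, the second assertion of Theorem 6 with $L=D=1$ gives $\Omega(I)$. This proves (b). ∎

## IV. Examples

Both examples follow from Theorem 2 without numerical computation. They hold for every $\lambda,\beta>0$ and have zero duality gap.

### A. An Image of MNIST Size

Let $m=3$. Take the 36 differences of pairs of coordinate vectors in $\mathbb R^9$, together with the all-ones vector $\mathbf 1$. A longest signed sum satisfies $\sigma_j\mathbf a_j^\top\mathbf w>0$ for all $j$, so its signs order the nine coordinates. The longest sums are therefore the permutations of $(8,6,\dots,-8)\pm\mathbf 1$, and $N=9!$.

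The 75 required windows fit in a $28\times28$ image, the size used in [1]. The optimum has **362,880** distinct filters, whereas $I+1=785$.

### B. Growing Filter Size

Take the $d$ coordinate vectors. Then $I=d(2d+1)$ pixels force $2^{d-1}$ distinct filters. For $5\times5$ filters, 1275 pixels force $2^{24}$ filters. No bound polynomial in both $I$ and $m$ is possible, even under strong duality.

## V. Conclusion

The bound of $I+1$ filters for the ST-CNN must be replaced by $\Theta(I^{m^2})$, the order of the total number of faces of the hyperplane arrangement. Before this limit is reached, halving the relative error costs asymptotically $I/2$ further filters.

These are worst-case statements about specially constructed images. The lower bounds in Theorem 1(b) and (c) choose a small $\beta$ together with the image. We have not determined the dependence on $\varepsilon$ for a fixed ratio $\beta/\lambda^2$.

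## VI. Appendix

### A. Realizing Hyperplane Arrangements by Patches

Let $t_1,\dots,t_n$ be distinct positive numbers, with $n\ge d$. For $\mathbf p\in\mathbb R^d$, put
$$H_i(\mathbf p)=p_1+p_2t_i+\dots+p_dt_i^{d-1}+(-t_i)^d.$$
The zero sets form the classical arrangement dual to the moment curve.

For each $d$-element set $S$, the equations $H_i=0$, $i\in S$, have a unique solution $\mathbf p_S$, called a *vertex*. Its entries are the lower coefficients of $\prod_{i\in S}(t_i-t)$. In particular,
$$p_{S,1}=\prod_{i\in S}t_i,\qquad H_i(\mathbf p_S)\ne0\quad(i\notin S).$$
Given $0<\eta\le1$, choose $\omega>0$ so small that, for every $S$,
$$|H_i(\mathbf p)|\le\omega\ \ (i\in S)\quad\Longrightarrow\quad\|\mathbf p-\mathbf p_S\|\le\eta\ \text{ and }\ |H_i(\mathbf p)|>\omega\ \ (i\notin S).\tag{5}$$

Define the *tents* $A_i$ and their normalized sum by
$$A_i=\Big(1-\frac{|H_i|}{\omega}\Big)_+=\frac{(H_i+\omega)_+-2(H_i)_++(H_i-\omega)_+}{\omega},\qquad\psi=\frac1d\sum_iA_i.$$
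By (5), at most $d$ tents are nonzero at any point. So $0\le\psi\le1$, and $\psi(\mathbf p_S)=1$. If $\psi(\mathbf p)>1-1/d$, exactly $d$ tents are nonzero, and their indices form the set
$$S(\mathbf p)=\{i:H_i(\mathbf p)+\omega>0\ge H_i(\mathbf p)-\omega\}.\tag{6}$$

Fix an orthonormal basis $\mathbf e_1,\dots,\mathbf e_d$ with $\mathbf e_1=(1/m,\dots,1/m)$. For $r\in[1,2]$ and small $\rho>0$, give a filter local coordinates $\mathbf p$ through
$$\mathbf u=(r+\rho^2p_1)\mathbf e_1+\rho\sum_{j\ge2}p_j\mathbf e_j.\tag{7}$$
To an affine function $\ell(\mathbf p)=p_1+\sum_{j\ge2}\alpha_jp_j+\alpha_0$, assign the patch
$$\mathbf y_\ell=\frac{\mathbf e_1+\rho\sum_{j\ge2}\alpha_j\mathbf e_j}{r-\rho^2\alpha_0},\qquad\text{so that}\qquad\mathbf y_\ell^\top\mathbf u-1=\frac{\rho^2\ell(\mathbf p)}{r-\rho^2\alpha_0}.\tag{8}$$
The $3n$ patches assigned to $H_i$ and $H_i\pm\omega$ are the *tent patches*.

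If $\|\mathbf u\|$ is bounded and $\mathbf e_1^\top\mathbf u\ge0$, then $\mathbf y_\ell^\top\mathbf u>-1$ for small $\rho$. Hence $\tau(\mathbf y_\ell^\top\mathbf u)=(\mathbf y_\ell^\top\mathbf u-1)_+$. For such filters we obtain two facts.

- The value $\psi(\mathbf p)$ is a fixed linear combination of the responses on the tent patches, with coefficients $O(\rho^{-2})$.
- If $\psi(\mathbf p)>1-1/d$, the pattern of $\mathbf u$, even up to sign, determines $S(\mathbf p)$ through (6).

### B. Proof of Theorem 4

Choose $t_1,\dots,t_n>1$ algebraically independent over $\mathbb Q$, and take $\eta=r=1$. Use Appendix A with the roles of $p_1$ and $p_2$ exchanged in (7) and (8). To do so, divide $H_i$ and $H_i\pm\omega$ by $t_i$, which makes the coefficient of $p_2$ equal to 1.

Now $\mathbf e_2^\top\mathbf u=\rho p_1$. Add one further patch $\mathbf e_2/\rho$, whose response is $\tau(p_1)$. Place the $3n+1$ patches side by side in an $m\times m(3n+1)$ image. All estimates below are for $\rho\to0$ with the other parameters fixed.

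*The dual vector.* Choose $\mathbf z$ on the tent patches as $1-\rho^{3/2}$ times the combination from Appendix A. Then
$$\varphi(\mathbf u)=(1-\rho^{3/2})\psi(\mathbf p)\qquad\text{if }\mathbf e_1^\top\mathbf u\ge0\text{ and }\|\mathbf u\|\le n.$$

We also need a global bound. The three patches of tent $i$ have the form $\mathbf g/(b-h)$, $\mathbf g/b$, $\mathbf g/(b+h)$, with $0<h=\rho^2\omega/t_i<b$. The combination representing $A_i$ equals
$$h^{-1}(\tau_{b-h}-2\tau_b+\tau_{b+h})(\mathbf g^\top\mathbf u),$$
which lies in $[-1,1]$ for every $\mathbf u$. Thus $|\varphi|\le n/d$ everywhere.

Choose signs so that $\mathbf e_1^\top\mathbf u\ge0$. There are three kinds of neurons.

1) If $\|\mathbf u\|>n$, the slack is at least 1.
2) If $\|\mathbf u\|\le n$ and $\varphi(\mathbf u)=0$, the slack is $\|\mathbf u\|^2+v^2$.
3) Otherwise some tent patch is active. These patches have norm $1+O(\rho^2)$, so $\|\mathbf u\|^2\ge1-O(\rho^2)$. The slack is at least $1-O(\rho^2)-(1-\rho^{3/2})^2\ge\rho^{3/2}$.

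*The label.* Let $\theta^\circ$ have one neuron at every vertex $\mathbf p_S$, each with $v=1$. Put $\mathbf x=\mathbf f(\theta^\circ)+\beta\mathbf z$. The total slack of $\theta^\circ$ is $O(\rho^{3/2})$. By (3), every minimizer $\theta$ has total slack $O(\rho^{3/2})$ and satisfies $\|\mathbf f(\theta)-\mathbf f(\theta^\circ)\|=o(1)$.

*The minimizers.* There is no neuron of the first kind. Those of the second kind contribute at most $\sum|v_k|\|\mathbf u_k\|/\rho=O(\rho^{1/2})$ in absolute value on the extra patch.

There are $O(1)$ neurons of the third kind. Each has $\psi(\mathbf p_k)=1-o(1)$ and $v_k=1+o(1)$, so $\mathbf p_k$ is within $o(1)$ of a vertex. Let $n_S$ count those with $S(\mathbf p_k)=S$. The output on the extra patch gives
$$\sum_S(n_S-1)\Big(\prod_{i\in S}t_i-1\Big)=o(1),$$
uniformly over minimizers.

The integers $n_S$ are bounded independently of $\rho$, so the left side ranges over a fixed finite set. It is therefore zero for small $\rho$. Algebraic independence gives $n_S=1$ for every $S$. By Appendix A, these $\binom nd$ neurons have different patterns. ∎

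### C. Proof of Theorem 6

We first show that $L+1$ measurements identify $N=LD$ vertices. We then place $B$ copies of this configuration in one image.

*The configuration.* Let $q=\lceil N^{1/d}\rceil$ and $n=dq$. Let $a_1,\dots,a_n$ be the distinct integers
$$(2\nu-d+1)q^d+jq^\nu,\qquad0\le\nu<d,\quad0\le j<q.$$
Apply Appendix A with
$$t_i=2^{a_i},\qquad\eta=\frac{2^{-D}}{20dN}.$$
The first coordinate of every vertex is an integer power of 2. The offsets $(2\nu-d+1)q^d$ sum to zero over $\nu$. So for each $0\le j<N$, the base-$q$ expansion of $j$ gives a vertex $\mathbf p_j^\circ$ with first coordinate $2^j$.

*Lemma 4*: Suppose that $(\mathbf p_k,v_k)_{k=1}^K$ satisfies
$$E:=\sum_k\big[(v_k-\psi(\mathbf p_k))^2+1-\psi(\mathbf p_k)^2\big]\le\eta^2.$$
Then $S_k=S(\mathbf p_k)$ has $d$ elements, $\|\mathbf p_k-\mathbf p_{S_k}\|\le\eta$, and $|v_k-1|\le2\eta$. Suppose in addition that
$$\Big|\sum_kv_k\psi(\mathbf p_k)-N\Big|\le\eta,\tag{9}$$
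$$\Big|\sum_kv_k(p_{k,1}-2^{lD})_+-\sum_{j=0}^{N-1}(2^j-2^{lD})_+\Big|\le\eta\qquad(0\le l\le L).\tag{10}$$
Then $K=N$, and the sets $S_k$ are distinct.

Proof: We have $1-\psi(\mathbf p_k)\le\eta^2<1/d$ and $|v_k-\psi(\mathbf p_k)|\le\eta$. Together with (5), this proves the first assertions and gives $|v_k\psi(\mathbf p_k)-1|\le3\eta$. By (9), $|K-N|\le3\eta K+\eta$. Hence $K\le2N$, and then $|K-N|\le7\eta N<1$. So $K=N$.

For $1\le l\le L$, put
$$g_l(s)=(s-2^{(l-1)D})_+-(s-2^{lD})_+.$$
This function is 1-Lipschitz and takes values in $[0,2^{lD}]$. It maps every integer power of 2 to an integer multiple of $2^{(l-1)D}$. With $s_k=p_{S_k,1}$, condition (10) yields
$$\Big|\sum_kg_l(s_k)-\sum_{j=0}^{N-1}g_l(2^j)\Big|\le N(2\eta\,2^{lD}+\eta)+2\eta<2^{(l-1)D}.$$
The two sums are therefore equal. Summing over $l$ and adding $N$ gives
$$\sum_{k=1}^N\min\{\max\{s_k,1\},2^N\}=2^N-1.$$
By Lemma 3 the terms are distinct, and hence so are the $S_k$. ∎

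*The image.* For $b=1,\dots,B$, block $b$ uses the coordinates (7) with $r=r_b=1+b\sqrt\rho$. It has three kinds of *designated* patches.

1) The $3n$ tent patches.

2) The $d+1$ *reference patches*, assigned by (8) to
$$p_1-T,\qquad p_1-T-1,\qquad p_1+p_j-T\quad(2\le j\le d).$$
The constant $T$ is so large that these functions are negative within distance 1 of every vertex. They form a basis of the affine functions on $\mathbb R^d$.

3) The $L+1$ *probe patches*, which are overlapping windows of one square of side $h=\lceil\sqrt{L+1}\rceil+m-1$.

To fill the square, choose an $h\times h$ array $\chi$ whose first $L+1$ windows $\boldsymbol\chi_0,\dots,\boldsymbol\chi_L$, in row order, satisfy $\mathbf e_1^\top\boldsymbol\chi_l=-2^{lD}$. This is possible because the bottom right pixel of each window belongs to no earlier window. Give the square the pixel values $1/(mr_b)+\rho^2\chi$.

Probe $l$ is then $\mathbf y=\mathbf e_1/r_b+\rho^2\boldsymbol\chi_l$, and
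$$\mathbf y^\top\mathbf u-1=\rho^2\ell_l^\rho(\mathbf p),\qquad\ell_l^\rho(\mathbf p)=p_1/r_b+\boldsymbol\chi_l^\top\mathbf u.$$
By (7), the affine function $\ell_l^\rho$ converges coefficientwise to $p_1-2^{lD}$ as $\rho\to0$.

Put the tent and reference patches in disjoint windows beside the square, in a strip of height $h$. Set unused pixels to zero. One block occupies
$$h^2+O_m(h+n)=L+O_m(\sqrt L+N^{1/d})$$
pixels. Place the blocks side by side.

*The label.* Let $\theta^\circ$ contain, for each block, the $N$ filters with local coordinates $\mathbf p_j^\circ$, each with $v=1$. Put $\mathbf x=\mathbf f(\theta^\circ)$ and $\beta=\rho^6$. Then $R(\theta^\circ)=2BN+o(1)$.

Let $\theta$ be $\varepsilon$-optimal, with $\varepsilon\le\frac12$. All estimates below are for $\rho\to0$ with $B,L,D$ fixed, and are uniform in $\theta$. From $J(\theta)\le(1+\varepsilon)\beta R(\theta^\circ)$, we get
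$$R(\theta)\le2(1+\varepsilon)BN+o(1),\qquad\|\mathbf f(\theta)-\mathbf f(\theta^\circ)\|=O(\rho^3).\tag{11}$$

*Separating the blocks.* Choose signs so that $\mathbf e_1^\top\mathbf u_k\ge0$. The filters are bounded by (11), and every designated patch of block $b$ equals $\mathbf e_1/r_b+O(\rho)$. So each designated response is $(\mathbf y^\top\mathbf u_k-1)_+$.

Say that neuron $k$ is *in* block $b$ if $|\mathbf e_1^\top\mathbf u_k-r_b|<\sqrt\rho/2$. Otherwise it is *above* or *below* the block, according to the sign of $\mathbf e_1^\top\mathbf u_k-r_b$. For small $\rho$, a neuron above a block is active on all its designated patches, and a neuron below is active on none. In both cases, all tents of the block vanish at that neuron.

A neuron is in at most one block, and if it is in one, then $\|\mathbf u_k\|>1$. In particular, each block contains $O(1)$ neurons.

Write $\mathbf p_k$ for coordinates relative to the block under discussion. The tent outputs and (11) give
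$$\sum_{k\text{ in }b}v_k\psi(\mathbf p_k)=N+O(\rho).\tag{12}$$
So every block contains a neuron with a nonzero tent. The pattern of such a neuron is nonconstant on the designated patches of its own block and constant on those of each other block. This proves $P(\theta)\ge B$.

*Most blocks satisfy Lemma 4.* Now let $\varepsilon=\varepsilon_0=\eta^2/(5N^2)$. Let $E_b\ge0$ be the quantity $E$ for the neurons in block $b$. By (12),
$$E_b=\sum_{k\text{ in }b}\big(1+v_k^2-2v_k\psi(\mathbf p_k)\big)\le\sum_{k\text{ in }b}\big(\|\mathbf u_k\|^2+v_k^2\big)-2N+o(1).$$
Summing and using (11) gives
$$\sum_bE_b\le2\varepsilon_0BN+o(1)<\frac{B\eta^2}{2N}.$$
Thus at least $B(1-\frac1{2N})$ blocks have $E_b\le\eta^2$. Fix one of them. Condition (9) holds by (12), so it remains to check (10).

By the first part of Lemma 4, the neurons in this block are within distance 1 of vertices. They are therefore inactive on its reference patches, as are the neurons of $\theta^\circ$ in the block. By (8) and (11), for each reference function $\ell$, the sum
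$$\sum_{k\text{ above }b}v_k\,\ell(\mathbf p_k)$$
differs by $O(\rho)$ from the corresponding sum for $\theta^\circ$. The same holds for $\ell=\ell_l^\rho$, since it is a linear combination of the reference functions with bounded coefficients.

Divide the outputs on probe $l$ by $\rho^2$ and subtract these contributions. We obtain
$$\sum_{k\text{ in }b}v_k\big(\ell_l^\rho(\mathbf p_k)\big)_+=\sum_{j=0}^{N-1}\big(\ell_l^\rho(\mathbf p_j^\circ)\big)_++O(\rho).$$
The number of terms, the weights and the points are all bounded. Since $\ell_l^\rho\to p_1-2^{lD}$, condition (10) holds for small $\rho$.

Lemma 4 now gives $N$ neurons in this block with distinct sets $S_k$, and hence distinct patterns. Patterns from different blocks are also distinct, as shown above. Therefore
$$P(\theta)\ge B\Big(1-\frac1{2N}\Big)N=B\big(N-\tfrac12\big).\qquad∎$$
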